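# Learning the Hidden Model of a Continuous Confounded POMDP in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a model-based offline reinforcement learning algorithm that recovers the hidden dynamics of a confounded partially observable Markov decision process (POMDP) with a continuous state space and an unknown sensor. We first show that the bounded bridge functions underlying the existing model-based theory exist only if the hidden process is equivalent to a finite one. We then prove a stable identification result that uses neither these functions nor any separation between states. Finally, we turn it into a two-stage linear programming procedure whose output is an approximate bisimulation of the hidden process. For fixed dimensions, smoothness and degree of ill-posedness, the sample size and running time are polynomial in the horizon and the inverse accuracy. The learned model evaluates all history-dependent policies at once, and it gives the optimal value of a controller that could see the state. The conditions hold for a class of nonlinear state-space models with ordinary-smooth noise. With Gaussian sensor noise, no polynomial guarantee is possible for that class.

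## 1. Introduction

Offline reinforcement learning (RL) seeks good decisions from a fixed log. The agent that produced the log often knew more than was recorded. A physician, for instance, acts on a patient's condition, while the record holds only noisy measurements of it. The hidden state then drives both actions and outcomes, and the appropriate model is a confounded POMDP.

One line of research removes this confounding by treating observations as proxies for the state. Tennenholtz et al. (2020) and Nair & Jiang (2021) studied finite models. Bennett & Kallus (2021), Shi et al. (2022) and Miao et al. (2022) introduced policy-specific bridge functions, and Lu et al. (2022) used them to optimize over a restricted policy class. Hong et al. (2024) removed that restriction with bridge functions that do not depend on the policy. Their aim was a model-based theory for continuous states, and Venkatesh & Malikopoulos (2026) build on the same equations. The bound of Hong et al. involves ratios of history densities, which may grow exponentially with the horizon. For finite state spaces, such growth has been avoided for memoryless target policies (Kuang et al., 2025) and for unconfounded logs (Zhang & Jiang, 2025).

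A second line recovers the latent structure itself. For finitely many states, this is done by eigendecomposition or likelihood methods (Kuroki & Pearl, 2014; Azizzadenesheli et al., 2016; Nair & Jiang, 2021; Shaw et al., 2026; Zhang et al., 2026). For continuous states, Hu & Schennach (2008), Hu & Shum (2012) and Deaner (2023) give spectral identification arguments that require different states to have different eigenvalues. Guo et al. (2026) construct estimating weights for finite latent spaces and leave the continuous case open. Consistency and rates are available when an observation is the state itself plus noise (Li & Vuong, 1998; Gassiat et al., 2020; 2022). We know of no earlier guarantee, polynomial in samples or in time, for recovering nonparametric controlled dynamics on a continuous hidden space through an unknown noisy sensor.

This article provides one, and it holds under confounding. Three obstacles must be overcome. (1) The relevant operators have continuous spectrum and are seen only through an ill-posed map, so eigenvector perturbation bounds do not apply. (2) The logger assigns different hidden populations to different actions, and these must be matched. (3) A fractional power of the error lost at every step would make the horizon dependence at least exponential.

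Our contributions are as follows. First, bounded model-based bridge functions force a finite hidden model (Theorem 3.1). The finite-sample theory of Hong et al. (2024) therefore leaves the continuous problem open.

Second, we identify the hidden state by splitting an observed distribution into approximate eigenmeasures. The individual pieces may be unstable, but their smooth combinations are not (Theorem 3.5).

Finally, we learn the hidden model with polynomial samples and time (Theorem 4.1). This yields a near-optimal policy over the unrestricted class, and also the value of observing the state (Corollary 4.2). We verify the assumptions for nonlinear state-space models (Proposition 4.3) and show that their noise condition cannot be dropped (Theorem 4.4).

## 2. Preliminaries

The hidden state lies in an unknown closed subset $\mathcal S$ of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and observations lie in $\mathbb T^D$. Any bounded Euclidean domain fits in a torus after rescaling. The action set $\mathcal A$ and reward set $\mathcal R\subset[-1,1]$ are finite. A real reward can be rounded at random to $\pm1$ without changing any value.

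A logged episode of the POMDP $\mathcal M$ starts with $S_1\sim\nu_1$ and a baseline observation $O_0\sim\mathcal E_0(\cdot\mid S_1)$. For $t=1,\dots,T$,
$$O_t\sim\mathcal E_t(\cdot\mid S_t),\qquad A_t\sim\pi^b_t(\cdot\mid S_t),\qquad (R_t,S_{t+1})\sim P_t(\cdot\mid S_t,A_t),$$
with fresh randomness in each draw. All these kernels are unknown. The data are $N$ independent episodes with the states removed. By convention, $S_{T+1}$ is a fixed point and $O_{T+1}$ is uniform noise appended by the learner.

A history-dependent policy $\pi$ chooses $A_t$ from $(O_1,A_1,\dots,O_t)$ and has value $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$. We write $\mathrm{SubOpt}(\pi)=\sup_{\pi'}\mathcal V(\pi')-\mathcal V(\pi)$. We write $\mathcal V^{\rm full}$ for the optimal value of a controller that sees $S_t$.

Our learning target is a form of approximate bisimulation (Dean et al., 1997) that also tracks observations.

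**Definition 2.1.** A *finite model* $\widehat{\mathcal M}$ has a label $I_t$ in a finite set at each step. It consists of a law $\widehat\nu_1$ for $(I_1,O_1)$ and laws $\widehat P_t(\cdot\mid i,a)$ for $(R_t,I_{t+1},O_{t+1})$. It is an *$\varepsilon$-abstraction* of $\mathcal M$ if there are Markov kernels $\lambda_t$ with the following property. When the true states are given labels $I_t\sim\lambda_t(\cdot\mid S_t)$ with fresh randomness,
$$\|\mathrm{Law}(I_1,O_1)-\widehat\nu_1\|\le\varepsilon,\qquad \big\|\mathrm{Law}(R_t,I_{t+1},O_{t+1}\mid S_t=s,A_t=a)-\widehat P_t(\cdot\mid i,a)\big\|\le\varepsilon$$
for all $t,a,s,i$ with $\lambda_t(i\mid s)>0$.

A label depends on the current hidden state alone. The definition thus asks for more than accurate prediction of observations.

**Notations.** We write $|x|$ for the maximum norm, $\|\mu\|$ for the total variation norm, $\mu(f)=\int f\,d\mu$, and $f\mu$ for the measure with density $f$ relative to $\mu$. The norm $\|f\|_{C^m}$ is the largest supremum norm of a partial derivative of order at most $m$. For functions on $\mathcal S$, we take the infimum over extensions. Set
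$$\|\mu\|_{-m}=\sup\{\mu(f):\|f\|_{C^m}\le1\},\qquad \|\mu\|_{BL}=\sup\{\mu(f):|f|\le1,\ f\text{ is 1-Lipschitz}\}.$$
A measure is *$L$-regular* if it has a density $f$ with $\|f(\cdot+x)-f\|_{L^1}\le L|x|$ for all $x$.

Kernels act on measures, as in $\mathcal E_t\mu$, and on functions, as in $\mathcal E_t^*u(s)=\mathbb E[u(O_t)\mid S_t=s]$. Let $P_t^{a,r}(\cdot\mid s)=P_t(\{r\}\times\cdot\mid s,a)$ and $K_t^{a,r}=\mathcal E_{t+1}P_t^{a,r}$. The symbol $\lesssim$ hides constants depending only on $d$, $D$ and the integers $m,\ell$ introduced below.

## 3. Methods

Section 3.1 shows that model-based bridge functions obey an eigenvalue equation that confines them to finite models. Section 3.2 uses an approximate form of that equation to identify continuous models. Section 3.3 derives the algorithm.

### 3.1. Rigidity of Bridge Functions

In this subsection we work in the setting of Hong et al. (2024). The state space is arbitrary. The reward has a density on $[-1,1]$ and is independent of the next state given $(S_t,A_t)$. Their Assumptions 3.1–3.3 imply their equations (38)–(39). When $\pi_t^b>0$, these say that for each $a$ and almost all $(s,r,o,o')$,
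$$\begin{aligned}\mathbb E[b_R^{[t]}(a,O_t,r,o)\mid S_t=s]&=p(r,o\mid s,a)&&(t\le T),\\ \mathbb E[b_D^{[t]}(a,O_t,o',o)\mid S_t=s]&=p(o',o\mid s,a)&&(t<T).\end{aligned}\tag{1}$$
The right sides are the conditional densities of $(R_t,O_t)$ and $(O_{t+1},O_t)$. Their Assumption 4.1(d),(f) bounds the bridge functions, and their estimator requires an observation space of finite volume.

**Theorem 3.1 (Rigidity).** *Suppose that $\pi_t^b>0$, that the observation space has volume $v<\infty$, and that (1) holds with measurable functions bounded by $M$. After deleting sets of states that have probability zero under every policy, the POMDP has a $0$-abstraction with deterministic labels and at most $4M^2v^2$ labels per step. The emission densities at each step span a space of dimension at most $4M^2v^2$.*

The proof is in Appendix B.1. In particular, if the state distribution has connected support, any continuous reward function must be constant on it. The reason is that $O_t$ serves in (1) both as the proxy and as part of the predicted outcome. This makes every emission density an eigenfunction of a compact operator with eigenvalue one.

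### 3.2. Identification of the Hidden State

We return to the setting of Section 2. Fix integers $m,\ell\ge1$ and a number $L\ge|\mathcal A|+|\mathcal R|$.

**Assumption 3.2 (Regularity).** For all $t,a,r$ and $s,\bar s\in\mathcal S$:

(a) $\|\mathcal E_t^*u\|_{C^m}\le L\|u\|_{C^m}$ and $\|(P_t^{a,r})^*f\|_{C^m}\le L\|f\|_{C^m}$ for all $u,f$.

(b) $\|\mathcal E_t(\delta_s-\delta_{\bar s})\|\le L|s-\bar s|$ and $\|P_t(\cdot\mid s,a)-P_t(\cdot\mid\bar s,a)\|\le L|s-\bar s|$.

(c) Each $\mathcal E_t\delta_s$, including $t=0$, is $L$-regular. Either each $P_t^{a,r}\delta_s$ with $t<T$ is $L$-regular, or $\mathcal S$ is a $1/L$-separated finite set.

**Assumption 3.3 (Observability).** For $1\le t\le T$ and every finite signed measure $\mu$ on $\mathcal S$, $\|\mu\|_{-m}\le L\|\mathcal E_t\mu\|$.

With $m=0$, this would be the observability condition of Even-Dar et al. (2007). Taking $m\ge1$ allows the sensor to blur nearby states.

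Let $Z_1=O_0$ and $Z_t=(O_{t-1},A_{t-1})$ for $t\ge2$. A bounded weight $q$ on this recent past induces a signed measure on hidden states,
$$\mu_t^a(q)=\mathbb E\big[q(Z_t)\mathbf 1\{A_t=a,\ S_t\in\cdot\,\}\big].$$

**Assumption 3.4 (Coverage).** For all $t\le T$, $a\in\mathcal A$, $s\in\mathcal S$ and $\tau\in(0,1]$, some $q$ with $\|q\|_\infty\le L\tau^{-\ell}$ satisfies $\|\mu_t^a(q)-\delta_s\|_{BL}\le\tau$.

This is a quantitative completeness condition. It concerns two consecutive steps and contains no ratio of history densities.

Fix $t$. Let $Y_t=(R_t,O_{t+1})$, and let $Q_t$ be the law of $(Z_t,O_t,A_t,Y_t)$. Put $p=2d+1$, and take test functions $g_{j,a}$ of $Y_t$, for $j\le p$, with values in $[0,1/|\mathcal A|]$. They define an unknown *signature* $k=(k_1,\dots,k_p):\mathcal S\to[0,1]^p$ by
$$k_{j,a}(s)=\mathbb E[g_{j,a}(Y_t)\mid S_t=s,A_t=a],\qquad k_j=\sum_ak_{j,a}.$$
Set $\kappa=1+\sum_{j,a}\|k_{j,a}\|_{C^m}$.

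We want to sort a hidden population by its signature. Let $\mathcal C=\tau\mathbb Z^p\cap[0,1]^p$, where $1/\tau$ is an integer. Consider families of weights $\mathbf q=(q_{c,a})_{c\in\mathcal C,a\in\mathcal A}$, with norm $\|\mathbf q\|=\max_a\sum_c\|q_{c,a}\|_\infty$. Fix an action $a_0$. For a law $Q$ of $(Z,O,A,Y)$, define
$$W_Q^a(q,g)=\mathbb E_Q\big[q(Z)g(Y)\mathbf 1\{A=a,\ O\in\cdot\,\}\big],\qquad \nu_c=W_Q^{a_0}(q_{c,a_0},1).$$
For a measure $\nu$ on observations, the risk functional is
$$\mathcal L(\mathbf q;Q,\nu)=\Big\|\sum_c\nu_c-\nu\Big\|+\sum_{c,a}\big\|W_Q^a(q_{c,a},1)-\nu_c\big\|+\sum_{c,j}\Big\|\sum_aW_Q^a(q_{c,a},g_{j,a})-c_j\nu_c\Big\|.\tag{2}$$

The first term asks the pieces to add up to $\nu$. The second matches each piece across actions through $O_t$, which the action does not affect. Kuroki & Pearl (2014) and Deaner (2023) use the same principle. The third asks the tests to have mean $c$ within piece $c$, whatever the value of $O_t$. The functional is convex and involves only observed variables.

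**Theorem 3.5 (Main identification result).** *Let Assumptions 3.2–3.4 hold, and let $\beta$ be a nonnegative measure on $\mathcal S$ with mass at most one.*

*(a) Some $\mathbf q$ with $\|\mathbf q\|\le L\tau^{-\ell}$ has $\mathcal L(\mathbf q;Q_t,\mathcal E_t\beta)\lesssim L^2\tau$.*

*(b) For every $\mathbf q$, every action $a$ and every $\phi\in C^{m+1}(\mathbb R^p)$, the weight $q_\phi^a=\sum_c\phi(c)q_{c,a}$ satisfies*
$$\big\|\mu_t^a(q_\phi^a)-\phi(k)\beta\big\|_{-m}\lesssim L\kappa^{m+1}\|\phi\|_{C^{m+1}}\,\mathcal L(\mathbf q;Q_t,\mathcal E_t\beta).\tag{3}$$

The proof is in Appendix B.2. Weighting the log by $q^a_\phi$ imitates an experiment that selects hidden states by signature and then forces action $a$. The factor in (3) depends on neither the mesh $\tau$ nor the size of the weights. This is why no eigenvalue gap is needed.

### 3.3. Estimation of the Hidden Model

Given $\varepsilon,\delta\in(0,1)$, let $\alpha$ be the largest power of $1/2$ not exceeding $c_0\min\{(\varepsilon/L^2)^{m+1},\delta/T\}$. Here $c_0>0$ is a small constant depending only on $d,D,m,\ell$. Set
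$$\eta=\alpha^{(D+5)p},\quad \sigma=\eta^{(m+2)^2+p+2\ell},\quad \tau=\sigma^{m+2},\quad \zeta=\tau^{\ell+2},\quad h=\zeta^2,\quad N_0=h^{-3D-2}.\tag{4}$$
Let $\widehat Q_t$ be the histogram estimate of $Q_t$ from $N_0$ episodes, using cubes of side $h$.

**Smoothing.** For $u$ a power of $1/2$, let $\Pi_u$ spread the mass of each grid cube of side $u$ uniformly over that cube. Let $\varphi_u$ be the law of a sum of $m+1$ independent vectors uniform on $[-u/2,u/2]^D$, and put $G_u\nu=\Pi_u(\nu*\varphi_u)$. Let $\mathsf N(\nu)$ be the positive part of $\nu$ scaled to mass one, or the uniform law if that part is zero.

**Tests.** Let $\psi_l=\mathbf 1_{C_l}*\varphi_\alpha$, where $C_l$ ranges over the cubes of side $\alpha$. Draw $\theta_{j,a,r,l}$ independently and uniformly from $\{0,\eta,\dots,1-\eta\}$, and set
$$g_{j,a}(r,o)=|\mathcal A|^{-1}\sum_l\theta_{j,a,r,l}\,\psi_l(o).$$
Write $k^t$ for the resulting signature at step $t$. The use of $2d+1$ random projections follows the Whitney-type embedding arguments of Hunt & Kaloshin (1999).

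**Labels.** Fix a nonnegative, rational, piecewise polynomial $\varpi\in C^{m+1}(\mathbb R)$ that is supported in $[-1,1]$ and whose integer translates sum to one. For $i\in\eta\mathbb Z^p$, let
$$\phi_i(x)=\prod_j\varpi\big((x_j-i_j)/\eta\big),\qquad \chi_i=\sum_{|i'-i|\le2\eta}\phi_{i'}.$$
Then $0\le\chi_i\le1$, with $\chi_i(x)=1$ for $|x-i|\le2\eta$ and $\chi_i(x)=0$ for $|x-i|\ge3\eta$. The label set is $\mathcal I=\eta\mathbb Z^p\cap[0,1]^p$. In the analysis we take $\lambda_t(i\mid s)=\phi_i(k^t(s))$. Step $T+1$ has a single label.

**Subroutines.** Let
$$\mathrm{Split}_t(\nu)\in\arg\min\big\{\mathcal L(\mathbf q;\widehat Q_t,\nu):\|\mathbf q\|\le\tau^{-\ell-1}\big\}.\tag{5}$$
With $\mathbf q=\mathrm{Split}_t(\nu)$, let $\mathrm{Label}_t(\nu)$ be the signed measure on $\mathcal I\times\mathbb T^D$ whose $i$-th component is $G_\alpha W^{a_0}_{\widehat Q_t}(q^{a_0}_{\phi_i},1)$. Put $\mathrm{Label}_{T+1}(\nu)=\nu$.

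**Stage 1.** Let $\widehat o_t$ be the $O_t$-marginal of $\widehat Q_t$, and let $\mathbf q=\mathrm{Split}_t(\widehat o_t)$. For each label and action, estimate the law of the reward and next observation by
$$(\widehat K^r_{t,i,a})_r=\mathsf N\Big(\big(G_\sigma\,\mathbb E_{\widehat Q_t}[q^a_{\chi_i}(Z_t)\mathbf 1\{A_t=a,R_t=r,O_{t+1}\in\cdot\,\}]\big)_r\Big).\tag{6}$$

**Stage 2.** Attach the next label:
$$\widehat P_t(\cdot\mid i,a)=\mathsf N\Big(\big(\mathrm{Label}_{t+1}(\widehat K^r_{t,i,a})\big)_r\Big),\qquad \widehat\nu_1=\mathsf N\big(\mathrm{Label}_1(\widehat o_1)\big).\tag{7}$$
Stage 1 restarts from the data at every $t$, so estimation errors are never passed down the horizon.

> **Algorithm 1: Learning the hidden model**
>
> **Input:** the log; $d,m,\ell,L,\varepsilon,\delta$.
>
> 1. Form the histograms and draw the tests.
> 2. Compute (6) for all $t,i,a$.
> 3. Compute (7) for all $t,i,a$.
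>
> **Return:** $\widehat{\mathcal M}=(\widehat\nu_1,\widehat P_1,\dots,\widehat P_T)$.

## 4. Theoretical Results

**Theorem 4.1.** *Let Assumptions 3.2–3.4 hold. There is $C=C(d,D,m,\ell)$ such that Algorithm 1 uses at most $(LT/(\varepsilon\delta))^C$ episodes and bit operations. With probability at least $1-\delta$, its output is an $\varepsilon$-abstraction of $\mathcal M$. On the same event, any two states that can receive the same label at step $t$ satisfy*
$$\max_a\|P_t(\cdot\mid s,a)-P_t(\cdot\mid\bar s,a)\|\le\varepsilon.$$

The proof is in Appendix C. The algorithm needs no model class, policy class or optimization oracle. States with equal or nearly equal dynamics are allowed.

Let $\widehat{\mathcal V}(\pi)$ denote the value in $\widehat{\mathcal M}$. A maximizer $\widehat\pi$ exists, since observations in $\widehat{\mathcal M}$ are informative only through their grid cube. Let $\widehat{\mathcal V}^{\rm full}$ be the optimal value of the finite MDP on labels, which dynamic programming computes in polynomial time.

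**Corollary 4.2.** *On the event of Theorem 4.1, for every history-dependent policy, the laws of $(I_t,O_t,A_t,R_t)_{t\le T}$ in the two models differ by at most $(T+1)\varepsilon$. Moreover,*
$$\mathrm{SubOpt}(\widehat\pi)\le4T^2\varepsilon,\qquad |\widehat{\mathcal V}^{\rm full}-\mathcal V^{\rm full}|\le2T^2\varepsilon.$$

The last bound does not follow from accurate evaluation of observation-based policies. Without observability, even unlimited experiments cannot tell a random reward from one that a hidden variable has already fixed.

We next verify the assumptions for state-space models on $\mathcal S=\mathbb T^d$:
$$S_{t+1}=F_{t,A_t}(S_t)+\omega_t,\qquad O_t=\Phi_t(S_t)+\xi_t,\qquad O_0=\Phi_0(S_1)+\xi_0.\tag{8}$$
The noises are independent, and rewards are drawn independently with probabilities $p_t(r\mid s,a)$.

**Proposition 4.3.** *Suppose that the following hold for some $L_0\ge|\mathcal A|+|\mathcal R|$ and $b<m-D$.*

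*(i) The maps $F_{t,a}$, $\Phi_t$, $p_t(r\mid\cdot,a)$ and a left inverse $\mathbb T^D\to\mathbb T^d$ of each $\Phi_t$ are $C^m$, with derivatives bounded by $L_0$. For each $t<T$, some $F_{t,a}$ is onto.*

*(ii) Each noise law is $L_0$-regular, and its $n$-th Fourier coefficient has modulus at least $L_0^{-1}(1+|n|)^{-b}$.*

*(iii) The logged state densities and the probabilities $\pi_t^b(a\mid s)$ are at least $1/L_0$.*

*Then Assumptions 3.2–3.4 hold with $\ell=(d+m)(d+m+2)$ and with $L$ polynomial in $L_0$, independently of $T$.*

Wrapped Laplace noise satisfies (ii) for large enough $m$. The maps and noise laws are all unknown, and the behavior policy need only be measurable. The emission densities of these models span an infinite-dimensional space, so Theorem 3.1 places them outside the earlier model-based theory.

The distinction between ordinary-smooth and supersmooth noise, familiar from deconvolution (Fan, 1991), is essential here.

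**Theorem 4.4.** *Let $T=d=D=1$, and let $\xi$ be a square-integrable density on the circle. For every $n\ge1$, there are two models (8) with sensor noise $\xi$ that satisfy (i) and (iii) with $L_0=4$ and have the following property. Any learner given*
$$N\le\Big(\|\xi\|_{L^2}\sup_{|j|\ge n/2}|\widehat\xi(j)|\Big)^{-1}$$
*episodes has suboptimality at least $(2\pi n)^{-m}/16$, with probability at least $1/4$, in one of them.*

Thus no $C^\infty$ sensor noise permits polynomial learning in this family. Wrapped Gaussian noise requires $\exp(\Omega(\varepsilon^{-2/m}))$ episodes. Appendix E proves both statements above.

## 5. Discussion

The hidden dynamics of a continuous confounded POMDP can be learned efficiently, although the bounded bridge functions proposed for this setting exist only for effectively finite models.

Three limitations remain. First, the exponent given by (4) is very large and depends on the observation dimension. The theorem establishes tractability and does not supply a practical method. Second, Assumption 3.4 covers every state and action. It is not comparable with the single-policy condition on histories in Hong et al. (2024), and we do not prove a partial-coverage version. Third, the running time covers learning the model. Computing $\widehat\pi$ is a separate planning problem in a known finite POMDP, for which we claim no polynomial bound.

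## References

Azizzadenesheli, K., Lazaric, A., and Anandkumar, A. Reinforcement learning of POMDPs using spectral methods. *COLT*, 2016.

Bennett, A. and Kallus, N. Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. arXiv:2110.15332, 2021.

Dean, T., Givan, R., and Leach, S. Model reduction techniques for computing approximately optimal solutions for Markov decision processes. *UAI*, 1997.

Deaner, B. Controlling for latent confounding with triple proxies. Preprint, 2023.

Even-Dar, E., Kakade, S., and Mansour, Y. The value of observation for monitoring dynamic systems. *IJCAI*, 2007.

Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.

Gassiat, É., Le Corff, S., and Lehéricy, L. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR*, 2020.

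Gassiat, É., Le Corff, S., and Lehéricy, L. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 2022.

Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. Functional estimation under proxy-based full-law identification. arXiv:2609.15899, 2026.

Hong, M., Qi, Z., and Xu, Y. Model-based reinforcement learning for confounded POMDPs. *ICML*, 2024.

Hu, Y. and Schennach, S. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

Hu, Y. and Shum, M. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 2012.

Hunt, B. and Kaloshin, V. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 1999.

Kuang, Q., Wang, J., Zhou, F., and Qi, Z. Breaking the order barrier: Off-policy evaluation for confounded POMDPs. *NeurIPS*, 2025.

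Kuroki, M. and Pearl, J. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.

Li, T. and Vuong, Q. Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis*, 1998.

Lu, M., Min, Y., Wang, Z., and Yang, Z. Pessimism in the face of confounders. arXiv:2205.13589, 2022.

Miao, R., Qi, Z., and Zhang, X. Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. arXiv:2209.10064, 2022.

Nair, Y. and Jiang, N. A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502, 2021.

Shaw, S., Manderson, T., Kessens, C., and Roy, N. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930, 2026.

Shi, C., Uehara, M., Huang, J., and Jiang, N. A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*, 2022.

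Tennenholtz, G., Shalit, U., and Mannor, S. Off-policy evaluation in partially observable environments. *AAAI*, 2020.

Venkatesh, N. and Malikopoulos, A. A. Cross-fitted proximal learning for model-based reinforcement learning. arXiv:2604.05185, 2026.

Zhang, J., Amin, S., Zhang, J., and Jaillet, P. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.

Zhang, Y. and Jiang, N. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025.

## A. Auxiliary Lemmas

**Lemma A.1.** *The following hold on $\mathbb T^D$, and likewise on $\mathbb T^d$.*

*(a) $\|f*\varphi_u\|_{C^m}\lesssim u^{-m}\|f\|_\infty$, $\|G_u\nu\|\le\|\nu\|$, and $\|G_u\nu\|\lesssim u^{-m}\|\nu\|_{-m}$.*

*(b) If $\nu$ is $L$-regular, then $\|\Pi_u\nu-\nu\|+\|G_u\nu-\nu\|\lesssim Lu$. Hence, under Assumption 3.2, $\|G_u\mathcal E_t\beta-\mathcal E_t\beta\|\lesssim Lu\|\beta\|$.*

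*(c) For a probability measure $\bar\nu$ and $w>0$, $\|\mathsf N(\nu)-\bar\nu\|\le2\|\nu-w\bar\nu\|/w$.*

*Proof.* (a) Each derivative turns one uniform factor into a difference quotient of norm at most $2/u$. One factor remains in every coordinate, which gives continuity. The operator $G_u$ is a Markov kernel, so it does not increase total variation. Finally, $\|G_u\nu\|$ is the maximum of $\nu(f*\varphi_u)$ over $\pm1$-valued functions $f$ that are constant on cubes.

(b) If $f$ is the density of $\nu$, then
$$\|\Pi_u\nu-\nu\|\le u^{-D}\int_{|x|\le u}\|f(\cdot+x)-f\|_{L^1}dx\le2^DLu.$$
Also $\|\nu*\varphi_u-\nu\|\le(m+1)Lu$. Integrating the bound for $\mathcal E_t\delta_s$ against $\beta$ gives the last claim.

(c) Rescale so that $w=1$. Taking the positive part cannot increase the distance to $\bar\nu$. Normalizing then moves the measure by $|1-\|\nu^+\||\le\|\nu^+-\bar\nu\|$. If $\nu^+=0$, the claimed bound is at least 2. ∎

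**Lemma A.2.** *Under Assumption 3.2,*
$$\|f\mu\|_{-m}\lesssim\|f\|_{C^m}\|\mu\|_{-m},\qquad \|\mathcal E_t\mu\|_{-m}\le L\|\mu\|_{-m},\qquad \|K_t^{a,r}\mu\|_{-m}\le L^2\|\mu\|_{-m}.$$
*If $|f|\le1$ and $f$ is $L$-Lipschitz, then $\|\mathcal E_t(f\mu)\|\le2L\|\mu\|_{BL}$.*

*Proof.* The first three bounds are dual to the Leibniz rule and Assumption 3.2(a). For the last, $\|\mathcal E_t(f\mu)\|=\sup_{|u|\le1}\mu(f\,\mathcal E_t^*u)$. The function $f\,\mathcal E_t^*u$ is bounded by one and is $2L$-Lipschitz. ∎

## B. Proofs of Theorems 3.1 and 3.5

### B.1. Proof of Theorem 3.1

By Fubini's theorem, there is a set $\mathcal S_t$ of full logged probability on which (1) holds for all $a$ and almost all remaining arguments. Since $\pi^b_t>0$, almost every state moves into $\mathcal S_{t+1}$ with probability one under every action. Shrinking the sets backward from $t=T$, we may assume this for every $s\in\mathcal S_t$. No policy then leaves these sets.

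**Part I: finite dimension.** Fix $t$, and let $e_s$ be the emission density of $s\in\mathcal S_t$. For a bounded function $g$ of the reward, define
$$(B_{a,g}e)(o)=\iint b_R^{[t]}(a,w,r,o)\,g(r)\,e(w)\,dr\,dw.$$
For a bounded function $g$ of the next observation and $t<T$, use $b_D^{[t]}$ in the same way. Both right sides of (1) contain $e_s(o)$ as a factor, by conditional independence. Therefore
$$B_{a,g}\,e_s=\mathbb E[g\mid S_t=s,A_t=a]\;e_s.\tag{9}$$

Take $g\equiv1$ as a function of the reward. The kernel of $B_{a,1}$ is bounded by $2M$. By (9), $e_s\le2M$, so $e_s\in L^2$. The operator $B_{a,1}$ has Hilbert–Schmidt norm at most $2Mv$, and it is the identity on $V_t=\mathrm{span}\{e_s:s\in\mathcal S_t\}$. Any orthonormal $u_1,\dots,u_n\in V_t$ thus satisfy
$$n=\sum_i\|B_{a,1}u_i\|_{L^2}^2\le4M^2v^2.$$

**Part II: finitely many classes.** Call two states equivalent if all their eigenvalues in (9) agree. Equivalently, they have the same reward law and the same next-observation law under every action. The classes are measurable, since countably many $g$ determine these laws.

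Let $V_{t,i}$ be the span of the emission densities in class $i$. Each $B_{a,g}$ acts on $V_{t,i}$ as a scalar. Suppose a finite sum $\sum_iu_i$ vanishes, where $u_i\in V_{t,i}$. Fix $i$. For each $j\ne i$, choose an operator $B_j$ whose scalar $c_j$ on $V_{t,j}$ differs from its scalar on $V_{t,i}$. Applying $\prod_{j\ne i}(B_j-c_j)$ gives $u_i=0$. Hence $V_t=\bigoplus_iV_{t,i}$, and there are at most $4M^2v^2$ classes.

**Part III: the classes form a model.** Let $I_t$ be the class of $S_t$. For $t<T$, the density of $O_{t+1}$ given $(s,a)$ is
$$\sum_{i'}\int_{\text{class }i'}e_{s'}\,P_t(ds'\mid s,a).$$
The $i'$-th term lies in the finite-dimensional space $V_{t+1,i'}$, and it is the density of $O_{t+1}$ on the event $I_{t+1}=i'$. Because the sum is direct, the total determines each term. So the law of $(I_{t+1},O_{t+1})$ depends on $s$ only through its class. The reward is conditionally independent of this pair, and its law also depends only on the class. At $t=T$, only the reward matters. ∎

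### B.2. Proof of Theorem 3.5

Drop the index $t$. Given $S_t$, the observation $O_t$ is independent of $(Z_t,A_t,Y_t)$. Given $(S_t,A_t)$, the variable $Y_t$ is independent of $Z_t$. Consequently,
$$W^a_Q(q,1)=\mathcal E\mu^a(q),\qquad W_Q^a(q,g_{j,a})=\mathcal E\big(k_{j,a}\,\mu^a(q)\big),\tag{10}$$
$$\mathbb E\big[q(Z_t)\mathbf 1\{A_t=a,R_t=r,O_{t+1}\in\cdot\,\}\big]=K^{a,r}\mu^a(q).\tag{11}$$

**Part (a).** Move the mass of $\beta$ by distance at most $\tau$ to obtain a finitely supported measure $\sum_x\beta_x\delta_x$ on $\mathcal S$. Choose $c(x)\in\mathcal C$ within $\tau$ of $k(x)$. Let $\tilde q_{x,a}$ be the weight from Assumption 3.4, and set
$$q_{c,a}=\sum_{x:\,c(x)=c}\beta_x\,\tilde q_{x,a}.$$
Then $\|\mathbf q\|\le L\tau^{-\ell}$.

Express (2) through (10), and replace each $\mu^a(\tilde q_{x,a})$ by $\delta_x$. By Lemma A.2 with $f=1$ and $f=|\mathcal A|k_{j,a}$, this changes the risk by $\lesssim|\mathcal A|L\tau$. After the replacement, the three terms are at most $L\tau$, $0$ and $p\tau$.

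**Part (b).** Write $\mathcal L$ for the risk, $\mu_{c,a}=\mu^a(q_{c,a})$, and $\mu_c=\mu_{c,a_0}$. By (10) and Assumption 3.3,
$$\Big\|\sum_c\mu_c-\beta\Big\|_{-m}+\sum_{c,a}\|\mu_{c,a}-\mu_c\|_{-m}+\sum_{c,j}\Big\|\sum_ak_{j,a}\mu_{c,a}-c_j\mu_c\Big\|_{-m}\le L\mathcal L.\tag{12}$$
We have the identity
$$(k_j-c_j)\mu_c=\Big(\sum_ak_{j,a}\mu_{c,a}-c_j\mu_c\Big)+\sum_ak_{j,a}(\mu_c-\mu_{c,a}).$$
With (12) and Lemma A.2, it gives
$$\sum_{c,j}\|(k_j-c_j)\mu_c\|_{-m}\lesssim\kappa L\mathcal L.\tag{13}$$

Now apply Hadamard's division formula:
$$\phi(k)-\phi(c)=\sum_j(k_j-c_j)\Psi_{j,c},\qquad \Psi_{j,c}=\int_0^1\partial_j\phi\big(c+u(k-c)\big)\,du.$$
By the chain rule, $\Psi_{j,c}$ and $\phi(k)$ have $C^m$ norm $\lesssim\kappa^m\|\phi\|_{C^{m+1}}$, uniformly in $c$. Finally,
$$\mu^a(q_\phi^a)-\phi(k)\beta=\sum_c\phi(c)(\mu_{c,a}-\mu_c)-\sum_{c,j}\Psi_{j,c}\,(k_j-c_j)\mu_c+\phi(k)\Big(\sum_c\mu_c-\beta\Big).$$
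Bounding the three terms by (12), (13) and Lemma A.2 proves (3). ∎

## C. Proofs of Theorem 4.1 and Corollary 4.2

We repeatedly use $|\mathcal A|,|\mathcal R|\le L\le\alpha^{-1}$ and $\eta\le\alpha^4$. The following lemmas are proved in Appendix D.

**Lemma C.1.** *For $c_0$ small enough, with probability at least $1-\delta/2$, $\|\widehat Q_t-Q_t\|\le\zeta$ for all $t$.*

**Lemma C.2.** *For $c_0$ small enough, with probability at least $1-\delta/2$, for all $t,a,s,\bar s$,*
$$|k^t(s)-k^t(\bar s)|\le4\eta\quad\Longrightarrow\quad\|P_t(\cdot\mid s,a)-P_t(\cdot\mid\bar s,a)\|\lesssim L^2\alpha^{1/(m+1)}.$$

**Lemma C.3.** *Assume the event of Lemma C.1. Let $\beta\ge0$ have mass at most one, let $\|\nu-\mathcal E_t\beta\|\le e$, and put $\Gamma=\eta^{-(m+1)^2-1}$.*

*(a) For $t\le T$, $\mathbf q=\mathrm{Split}_t(\nu)$ and $\phi\in\{\phi_i,\chi_i\}$, we have $\|q_\phi^a\|_\infty\zeta\le\tau$ and*
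$$\|\mu_t^a(q_\phi^a)-\phi(k^t)\beta\|_{-m}\lesssim\Gamma(e+\tau).$$

*(b) For $t\le T+1$, if $e\lesssim\sigma\eta^{-2\ell-2}$, then*
$$\big\|\mathrm{Label}_t(\nu)-\big(\mathcal E_t(\lambda_t(i\mid\cdot)\beta)\big)_i\big\|\lesssim\eta+L\alpha\|\beta\|.$$

### C.1. Proof of Theorem 4.1

Work on the events of Lemmas C.1 and C.2. The rest of the argument is deterministic, so reusing the data causes no difficulty. The $\lambda_t$ are Markov kernels because $\sum_{i\in\mathcal I}\phi_i=1$ on $[0,1]^p$.

Fix $t,a,s,i$ with $\lambda_t(i\mid s)>0$, so that $|k^t(s)-i|<\eta$. Let $\beta_t$ be the logged law of $S_t$. Define
$$w=\beta_t(\chi_i(k^t)),\qquad \beta=\chi_i(k^t)\beta_t/w.$$

**The mass $w$ is not too small.** Put $\rho=\eta/L$ and $f(x)=(\rho-|x-s|)_+$. Since $k^t$ is $L$-Lipschitz, $f\le\rho\,\chi_i(k^t)$. Take $q$ from Assumption 3.4 with accuracy $\rho/2$. Then
$$\rho/2\le\mu_t^a(q)(f)\le\|q\|_\infty\,\beta_t(f)\le L(2/\rho)^\ell\rho\,w.$$
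Hence $w\gtrsim\eta^{2\ell+1}$.

**Stage 1.** Let $\widetilde K^r$ be the $r$-th component in (6) before normalization. Lemma C.3(a) applies to $\beta_t$ with $e=\zeta\le\tau$. By (11),
$$\sum_r\|\widetilde K^r-wK_t^{a,r}\beta\|\le\tau+\sum_r\big\|G_\sigma K_t^{a,r}(\mu_t^a(q^a_{\chi_i})-w\beta)\big\|+w\sum_r\big\|G_\sigma K_t^{a,r}\beta-K_t^{a,r}\beta\big\|.$$
By Lemmas A.1 and A.2, the right side is $\lesssim\tau+L^3\sigma^{-m}\Gamma\tau+L\sigma$. This is $\lesssim L\sigma$, because $\tau=\sigma^{m+2}$ and $L^3\Gamma\sigma\le1$. Lemma A.1(c) now gives
$$\sum_r\|\widehat K^r_{t,i,a}-\mathcal E_{t+1}P_t^{a,r}\beta\|\lesssim L\sigma/w\lesssim\sigma\eta^{-2\ell-2}.\tag{14}$$

**Stage 2.** Let $J(\beta)$ be the law of $(R_t,I_{t+1},O_{t+1})$ when $S_t\sim\beta$ and action $a$ is forced. Its $(r,i')$ component is $\mathcal E_{t+1}(\lambda_{t+1}(i'\mid\cdot)P_t^{a,r}\beta)$. By (14), Lemma C.3(b) applies to each $P_t^{a,r}\beta$. Summing over $r$ and using Lemma A.1(c),
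$$\|\widehat P_t(\cdot\mid i,a)-J(\beta)\|\lesssim L\eta+L\alpha\lesssim L\alpha.$$

The measure $\beta$ is carried by states whose signature is within $4\eta$ of $k^t(s)$. Labeling and emitting do not increase total variation, so Lemma C.2 yields
$$\|J(\beta)-J(\delta_s)\|\lesssim L^2\alpha^{1/(m+1)}.$$
For small $c_0$, the two errors sum to at most $\varepsilon$. The initial law is handled by Lemma C.3(b) with $\beta=\nu_1$ and $e=\zeta$, followed by Lemma A.1(c). States sharing a label have signatures within $2\eta$, so Lemma C.2 also gives the last claim of the theorem.

**Complexity.** Under $\widehat Q_t$, a weight matters only through its averages over cubes of side $h$, and averaging does not increase its supremum norm. For the inputs used, all measures in (2) have densities constant on these cubes. Thus (5) is a linear program with polynomially many variables and constraints in $1/\alpha$.

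There are at most $T(2+|\mathcal I||\mathcal A||\mathcal R|)$ such programs. Their coefficients come from counts, from integrals of rational piecewise polynomials and, in Stage 2, from Stage 1 outputs. They therefore have polynomial bit length, and each program is solvable in polynomial time. Finally, $N_0$ is a fixed power of $1/\alpha$, and $1/\alpha$ is polynomial in $LT/(\varepsilon\delta)$. ∎

### C.2. Proof of Corollary 4.2

Condition on the labeled history and the action at step $t$, with $I_t=i$. The conditional law of $S_t$ is carried by $\{s:\lambda_t(i\mid s)>0\}$. So the conditional law of $(R_t,I_{t+1},O_{t+1})$ is within $\varepsilon$ of $\widehat P_t(\cdot\mid i,A_t)$. Replacing the initial law and the $T$ kernels one at a time gives the bound $(T+1)\varepsilon$. It follows that $|\mathcal V(\pi)-\widehat{\mathcal V}(\pi)|\le2T^2\varepsilon$ for all $\pi$, which gives the bound on suboptimality.

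Let $V_t$ and $\widehat V_t$ be the optimal value functions of the hidden MDP and the label MDP. Let $\Delta_t$ be the supremum of $|V_t(s)-\widehat V_t(i)|$ over pairs with $\lambda_t(i\mid s)>0$. In the Bellman equation, first replace $V_{t+1}(S_{t+1})$ by $\widehat V_{t+1}(I_{t+1})$, and then replace the law of $(R_t,I_{t+1})$ by its estimate. This gives $\Delta_t\le\Delta_{t+1}+T\varepsilon$, with $\Delta_{T+1}=0$. The initial law contributes a further $T\varepsilon$. ∎

## D. Proofs of Lemmas

### D.1. Proof of Lemma C.1

Given the states, actions and rewards, the three observations in $Q_t$ are independent and have $L$-regular laws. By Lemma A.1(b), the histogram bias is $\lesssim Lh\le\alpha\zeta$. This is at most $\zeta/2$ for small $c_0$.

There are at most $L^3h^{-3D}$ cells. By Cauchy–Schwarz, the expected sampling error in total variation is at most $(L^3h^{-3D}/N_0)^{1/2}=L^{3/2}\zeta^2$. By Markov's inequality, it exceeds $\zeta/2$ with probability at most $2L^{3/2}\zeta\lesssim\alpha$. Sum over $t$ and use $T\alpha\le c_0\delta$. ∎

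### D.2. Proof of Lemma C.2

Fix $t$ and let $y(s)=\big((K_t^{a,r}\delta_s)(\psi_l)\big)_{a,r,l}$. This vector has $n\le L^2\alpha^{-D}$ coordinates and is $L^2$-Lipschitz in the $\ell_1$ norm. Also $k_j^t=\langle\theta_j,y\rangle/|\mathcal A|$.

Take an $\eta/L$-net of $\mathcal S$ of size $\lesssim(L/\eta)^d$. Consider two net points whose vectors $y$ differ by at least $\alpha/2$ in $\ell_1$. Some coordinate differs by at least $\alpha/(2n)$. Condition on the other entries of $\theta_j$. For the $j$-th signatures to be within $6\eta$, the remaining entry must lie in an interval of length at most $24n|\mathcal A|\eta/\alpha$. This has probability $\lesssim\alpha^{-D-4}\eta$.

These events are independent over $j$. The probability that some such pair has signatures within $6\eta$ is therefore
$$\lesssim(L/\eta)^{2d}(\alpha^{-D-4}\eta)^{p}\le\alpha^{-2d-(D+4)p}\eta=\alpha.$$
A union bound over $t$ makes the failure probability at most $\delta/2$.

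Off this event, suppose $|k^t(s)-k^t(\bar s)|\le4\eta$. The nearest net points have signatures within $6\eta$, so $\|y(s)-y(\bar s)\|_1\le\alpha/2+2L\eta\le\alpha$. Put $\Delta^r=P_t^{a,r}(\delta_s-\delta_{\bar s})$. We have shown that $\sum_r\|G_\alpha\mathcal E_{t+1}\Delta^r\|\le\alpha$. Lemma A.1(b) then gives
$$\sum_r\|\mathcal E_{t+1}\Delta^r\|\lesssim L\alpha.$$

For $t=T$, this proves the claim, since the next state is fixed. For $t<T$, Assumption 3.3 gives $\sum_r\|\Delta^r\|_{-m}\lesssim L^2\alpha$. If the transition laws are regular, Lemma A.1 on $\mathbb T^d$ yields
$$\sum_r\|\Delta^r\|\lesssim L^2u+L^2u^{-m}\alpha.$$
Take $u$ of order $\alpha^{1/(m+1)}$. If instead $\mathcal S$ is $1/L$-separated, disjoint bump functions give $\|\Delta^r\|\lesssim L^m\|\Delta^r\|_{-m}$, and $L^{m+2}\alpha\le L^2\alpha^{1/(m+1)}$. ∎

### D.3. Proof of Lemma C.3

(a) The first claim follows from $|\phi|\le1$ and $\tau^{-\ell-1}\zeta=\tau$. For every feasible $\mathbf q$, definition (2) gives
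$$|\mathcal L(\mathbf q;\widehat Q_t,\nu)-\mathcal L(\mathbf q;Q_t,\mathcal E_t\beta)|\le e+(1+2|\mathcal A|+2p)\tau.$$
The family from Theorem 3.5(a) is feasible, since $L\le1/\tau$. Hence the minimizer has population risk $\lesssim e+L^2\tau$.

Lemma A.1(a) and Assumption 3.2(a) give $\kappa\lesssim L^3\alpha^{-m}\le\eta^{-m}$. Also $\|\phi\|_{C^{m+1}}\lesssim\eta^{-m-1}$. By (3), the error is
$$\lesssim L^3\eta^{-(m+1)^2}(e+\tau)\le\Gamma(e+\tau).$$

(b) For $t=T+1$, the error is at most $e\lesssim\eta$. For $t\le T$, use (10), part (a) and Lemmas A.1–A.2. The error in component $i$ is
$$\lesssim\tau+L\alpha^{-m}\Gamma(e+\tau)+L\alpha\,\beta(\phi_i(k^t)).$$
The last terms sum to $L\alpha\|\beta\|$. There are $\lesssim\eta^{-p}$ labels, so the other terms sum to
$$\lesssim\eta^{-p}L\alpha^{-m}\Gamma\sigma\eta^{-2\ell-2}=L\alpha^{-m}\eta^{2m}\le\eta.\qquad∎$$

## E. Proofs of Proposition 4.3 and Theorem 4.4

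### E.1. Proof of Proposition 4.3

Here $C$ denotes quantities polynomial in $L_0$, for fixed $d,D,m,b$. The left inverse in (i) forces $d\le D$.

**Regularity.** Part (a) of Assumption 3.2 follows from the chain and Leibniz rules, because averaging over noise does not increase a $C^m$ norm. Parts (b) and (c) follow from the regularity of the noises and the Lipschitz bounds in (i).

**Observability.** A $C^m$ function $f$ has Fourier coefficients $\lesssim\|f\|_{C^m}(1+|n|)^{-m}$. Dividing them by those of a noise law, or of its reflection, leaves an absolutely summable series, since $m-b>D\ge d$. So $f$ is the convolution of that law with a function bounded by $C\|f\|_{C^m}$.

Apply this after composing with the left inverse of $\Phi_t$. For $0\le t\le T$, every $f\in C^m(\mathbb T^d)$ can then be written as
$$f=\mathcal E_t^*u,\qquad\|u\|_\infty\le C\|f\|_{C^m}.\tag{15}$$
Since $\mu(f)=(\mathcal E_t\mu)(u)$, Assumption 3.3 follows.

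**Coverage.** Let $\psi_x^\rho$ be a smooth probability density supported within $\rho$ of $x$, with $C^m$ norm $\lesssim\rho^{-d-m}$. For $t=1$, use (15) to choose $q$ with
$$\mathcal E_0^*q=\psi_s^\rho\Big/\int\psi_s^\rho\,\pi_1^b(a\mid\cdot)\,d\nu_1.$$
Then $\|q\|_\infty\le C\rho^{-d-m}$, and $\mu_1^a(q)$ is a probability measure supported within $\rho$ of $s$.

For $t\ge2$, choose $a'$ such that $F_{t-1,a'}$ is onto. A continuous surjection between compact metric spaces has a Borel right inverse, which we call $x(\cdot)$. Let $P'$ be the state transition under $a'$. Let $w\ge L_0^{-2}$ be the density of $S_{t-1}$ multiplied by $\pi^b_{t-1}(a'\mid\cdot)$. A weight $q=u(O_{t-1})\mathbf 1\{A_{t-1}=a'\}$ gives
$$\mu_t^a(q)=\pi_t^b(a\mid\cdot)\,P'(w\,\mathcal E_{t-1}^*u).$$

Deconvolving the process noise, write $\psi_s^\rho=\int g(y)\,P'\delta_{x(y)}\,dy$ with $\|g\|_\infty\le C\rho^{-d-m}$. Put $\rho'=\rho^{d+m+1}$ and
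$$f=\int g(y)\,\frac{\psi_{x(y)}^{\rho'}}{\int\psi_{x(y)}^{\rho'}w}\,dy.$$
The measure $wf$ replaces each $\delta_{x(y)}$ by a probability measure supported within $\rho'$ of $x(y)$. Hence
$$\|P'(wf)-\psi_s^\rho\|\le C\rho'\|g\|_\infty\le C\rho,\qquad\|f\|_{C^m}\le C\rho^{-\ell}.$$

Choose $u$ with $\mathcal E_{t-1}^*u=f$ by (15), and divide $q$ by $\int\psi_s^\rho\,\pi_t^b(a\mid\cdot)\ge1/L_0$. Then $\|q\|_\infty\le C\rho^{-\ell}$. Moreover, $\mu_t^a(q)$ is within $C\rho$ in total variation of a probability measure supported within $\rho$ of $s$. Taking $\rho=\tau/C$ for a large enough $C$ proves Assumption 3.4. ∎

### E.2. Proof of Theorem 4.4

Let $S_1$ be uniform, and let both sensor maps be the identity. Take $\mathcal A=\{0,1\}$, $\mathcal R=\{\pm1\}$ and $\theta=\frac12(2\pi n)^{-m}$. Action 0 has mean reward zero. The two models share their behavior policy and differ in the mean reward of action 1:
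$$\pi^b(1\mid s)=\tfrac12+\tfrac14\cos2\pi ns,\qquad r_\pm(s)=\pm\theta\big(\cos2\pi ns-\tfrac14\big).$$
Conditions (i) and (iii) hold with $L_0=4$.

The product $\pi^b(1\mid s)r_+(s)=\theta\big(\frac7{16}\cos2\pi ns+\frac18\cos4\pi ns\big)$ has no constant term. Let $\vartheta=\sup_{|j|\ge n/2}|\widehat\xi(j)|$. For $|n'|\ge n$, Parseval's identity gives
$$\Big\|\int\xi(o_0-s)\,\xi(o_1-s)\,e^{2\pi in's}ds\Big\|_{L^2}^2=\sum_j|\widehat\xi(j)|^2|\widehat\xi(n'-j)|^2\le2\vartheta^2\|\xi\|_{L^2}^2.$$
The laws of one logged episode therefore differ in norm by at most $2\theta\cdot\frac9{16}\sqrt2\,\vartheta\|\xi\|_{L^2}\le\vartheta\|\xi\|_{L^2}$. Under the stated bound on $N$, the two sample laws assign any event probabilities that differ by at most $1/2$.

Every policy has $\mathcal V_+(\pi)+\mathcal V_-(\pi)=0$. The two constant policies show that the optimal values are at least $0$ and $\theta/4$, respectively. So every policy has suboptimality at least $\theta/8$ in one of the models. The learner's two failure probabilities thus sum to at least $1/2$, and one of them is at least $1/4$. ∎
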